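# On the Value of Collaboration Against Partially-Poisonous Local Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Poison can enter distributed learning at two levels: $f$ of the $n$ workers may be entirely corrupted, and every other worker may hold $b$ bad points among its $m$. For smooth losses satisfying the $\mu$-Polyak-Łojasiewicz inequality, with gradient variance $\sigma^2$, Farhadkhani, Guerraoui, Gupta and Pinot showed that the second kind of poison costs an error of order $\frac bm\frac{\sigma^2}{\mu}$, whatever the number of workers. Their lower bound gives all workers the same dataset. We determine how far this error can be reduced when the clean points are sampled independently from a common distribution and the poison is chosen without seeing them. As $n\to\infty$ with $f/n\to\alpha$, the optimal error is, up to absolute constants,
$$\frac{\sigma^2}{\mu}\left(\frac bm\,\alpha^{\frac1{b+1}}+\frac{b^2}{m^2}\,\alpha^{\frac1{2b+1}}\right).$$
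It thus vanishes when $\alpha=0$, even if a quarter of every dataset is poisoned. For a bounded condition number, we also find the rate at finite $n$ up to logarithmic factors. The lower bound uses a Padé approximant whose numerator and denominator are both probability generating functions. The upper bound holds even if the $f$ workers are Byzantine.

## 1 Introduction

One reason to learn from many machines is that statistical errors average out. Errors caused by an adversary usually do not. Consider a server and $n$ workers, each holding $m$ data points. Given a loss $\ell$ and an unknown distribution $\mathcal D$, the server seeks a minimizer of
$$Q(\theta):=\mathbb E_{x\sim\mathcal D}\,\ell(\theta,x),\qquad\theta\in\mathbb R^d .$$
We call $Q(\theta)-\min Q$ the *error* of $\theta$. The function $Q$ is $L$-smooth and satisfies the $\mu$-Polyak-Łojasiewicz (PL) inequality, and the gradient noise has variance at most $\sigma^2$.

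### 1.1 Background: two levels of poisoning

Following [10], Farhadkhani et al. [7, Section 6] let $f$ workers have *fully-poisonous* datasets. The others have *partially-poisonous* datasets, in which $b$ points are arbitrary. Their algorithm applies a trimmed mean at each worker and another at the server. For the empirical loss of the clean points, they prove that the optimal error is
$$\Theta\left(\frac fn\cdot\frac{\zeta^2}\mu+\frac bm\cdot\frac{\sigma^2}\mu\right),\tag{1}$$
where $\zeta$ measures the heterogeneity of the workers.

### 1.2 Threats to a local dataset

When the clean points are random, it matters what the author of the poison knows.

1. **Blind poisoning.** The adversary knows $\mathcal D$ and the algorithm, but does not see the clean points. It can write to the datasets and cannot read them.
2. **Informed poisoning.** The adversary reads a worker's clean points before choosing that worker's poison.

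Our main results concern blind poisoning. It fits the motivation of [7], namely that a realistic adversary has limited information.

### 1.3 Local filtering vs collaboration

The second term of (1) is what a single worker would suffer alone. Its proof in [7] replicates one dataset $n$ times, so extra workers bring nothing. Pooling $n$ independent datasets also looks useless, since the poisoned fraction of the pool is still $b/m$. Pooling, however, discards the fact that no partially-poisonous dataset holds more than $b$ bad points. This raises the question we study.

> *How much of the error due to partially-poisonous data can collaboration remove?*

### 1.4 Main results

**The optimal error under blind poisoning.** For $1\le b\le m/4$, define
$$\Phi(\eta,\nu):=\frac bm\,\eta^{\frac1{b+1}}+\frac{b^2}{m^2}\,\eta^{\frac1{2b+1}}+\min\left\{\frac{b^2}{m^2},\ \frac bm\,\nu\right\}.$$

1. **Lower bound.** Every algorithm has error $\Omega\big(\frac{\sigma^2}\mu\Phi(\frac{f+1}n,\,n^{-1/(2b+1)})\big)$ on some one-dimensional quadratic problem.
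2. **Matching upper bound.** An algorithm that tolerates $f$ Byzantine workers attains this bound up to logarithmic factors when $K:=L/\mu$ is bounded. For every $K$, it attains the limiting error displayed in the abstract up to absolute constants.

The order $b/m$ is therefore optimal for sampled data exactly when $b\gtrsim\log\frac n{f+1}$. For smaller $b$ the gain is polynomial in $n/(f+1)$. For instance, with $b=1$ and $f=0$, the optimal error is
$$\widetilde\Theta\left(\frac{\sigma^2}{\mu}\Big(\frac1{m\sqrt n}+\min\Big\{\frac1{m^2},\frac1{m\,n^{1/3}}\Big\}\Big)\right).$$
At $b=0$, the factor $\eta^{1/(b+1)}$ becomes $(f+1)/n$, which is the factor in Theorem 1 of [7]. Our results do not contradict (1), which concerns worst-case datasets.

**What the gain depends on.** The algorithm of [7] stays at $\Omega(\frac bm\frac{\sigma^2}\mu)$ for every $n$, so it is suboptimal here by an unbounded factor. Informed poisoning leaves a positive error floor. Heterogeneity also leaves one, and it restores the second term of (1) once $\zeta^2\ge b\sigma^2/m$.

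### 1.5 Key elements of our proof

Any $b+1$ points of a partially-poisonous dataset include a clean one. Their product, after centering at the true mean, therefore has expectation zero. This gives the exponent $1/(b+1)$ whenever we can prevent the poison from cancelling the signal at a wrong center. Any $2b+1$ points contain a clean majority, which identifies the mean even when cancellation is possible.

The lower bound shows that this cancellation does occur. The $[b/b]$ Padé approximant to the ratio of two binomial generating functions matches $2b$ moments. By locating its zeros, we show that its numerator and denominator describe legitimate poisoning strategies.

### 1.6 On the tightness of the upper bound

Our algorithm uses fresh workers in each iteration. At finite $n$ this loses up to a factor $K^{1/(b+1)}$, besides logarithms, and we do not know whether that loss is necessary. Our guarantees are statistical, and we make no claim about the server's running time.

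### 1.7 Other related work

Learning from untrusted batches, the case $b=0$, goes back to Qiao and Valiant [11]. The closest work to ours is by Aliakbarpour et al. [1]. They study mean estimation with both levels of corruption, against an adversary that inspects and replaces points. They obtain squared error $O(b/m)$ in polynomial time under a spectral covariance bound, and prove it optimal when $b\ge4\log(4n/f)$. We reach the same lower bound in that range with a weaker adversary, and determine the rate against this adversary outside it.

Oblivious and adaptive contamination have been separated for mean testing [4]. Byzantine failure and data poisoning have been separated in terms of stability [3]. Consistent estimation is known under mean-shift contamination of a known base distribution [5], whereas we assume only bounded variance. Exponents that come from matching $2b$ moments are familiar from mixture models [12, 14].

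We borrow several classical tools: Hermite's two-point formula and its link to Padé approximation [2], the location of zeros through a differential equation [13, Chapter VI], minimum-distance estimation [15], and Lepski's method [9].

### 1.8 Paper organization

Section 2 states the problem. Sections 3 and 4 give the lower and upper bounds, and Section 5 outlines the analysis of the algorithm. Section 6 shows what the gain depends on, and Section 7 concludes. The appendices contain the remaining proofs.

## 2 Problem Statement and Assumptions

Let $1\le b\le m/4$ and $0\le f<n/2$. Write
$$M:=m-b,\qquad r:=b+1,\qquad s:=2b+1 .$$
The first three assumptions are those of [7]. We let $Q^*:=\min Q$.

**Assumption 1 (Smoothness).** $\nabla Q$ is $L$-Lipschitz.

**Assumption 2 (PL condition).** $\|\nabla Q(\theta)\|^2\ge2\mu(Q(\theta)-Q^*)$ for all $\theta$, where $\mu>0$.

**Assumption 3 (Stochasticity).** For all $\theta$ and $x\sim\mathcal D$, the vector $\nabla\ell(\theta,x)$ has mean $\nabla Q(\theta)$ and covariance trace at most $\sigma^2$.

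**Assumption 4 (Blind poisoning).** The adversary first selects, possibly at random, at most $f$ *faulty* workers and $b$ points for each other worker. Each non-faulty worker then receives $M$ independent samples from $\mathcal D$. Its dataset is the unordered collection of these $m$ points.

In the lower bound, faulty workers follow the protocol on datasets chosen in advance. In the upper bound they are Byzantine: their messages may depend on everything except the clean points of workers that speak in later iterations.

**Notation.** The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $e_k$ for the $k$-th elementary symmetric polynomial, $a^{(j)}$ for $j$ copies of $a$ among its arguments, and $[x]_\tau$ for $x$ clipped to $[-\tau,\tau]$. We often use $(x-\tau)_+\le x^2/(4\tau)$.

## 3 Lower Bound with Blind Poisoning

**Theorem 1.** *Consider any randomized algorithm, even one that is given all the datasets. There is an instance satisfying Assumptions 1–4, with $d=1$ and $L=\mu$, on which its output $\hat\theta$ satisfies, with probability at least $1/4$,*
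$$Q(\hat\theta)-Q^*\ \ge\ c\,\frac{\sigma^2}\mu\,\Phi\Big(\frac{f+1}n,\ n^{-1/s}\Big).$$

The main construction is the following. Here $*$ denotes convolution.

**Lemma 1.** *Let $0<p\le1/4$, $0<\delta\le rp/(2m)$ and $q=p+\delta$. There are distributions $G,H$ on $\{0,\dots,b\}$ such that $P=\mathrm{Bin}(M,p)*G$ and $P'=\mathrm{Bin}(M,q)*H$ satisfy*
$$\|P-P'\|_1\le(2em\delta/s)^s .$$
*If $p=1/4$, they also satisfy $\chi^2(P'\|P)\le(Cm\delta^2/b)^s$.*

*Proof sketch of Theorem 1.* We use data with two values, zero and a *spike*, so that a dataset is described by its number of spikes. Confusing the spike probabilities $p<q$ costs an error of order $\sigma^2(q-p)^2/(\mu q)$.

**First case.** With $p=0$, the poison can imitate every dataset that has at most $b$ spikes. Faulty workers imitate the rest. This gives the first term of $\Phi$.

**Second case.** We apply Lemma 1 with a small $p$, and faulty workers cover the remaining discrepancy. This gives the second term.

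**Third case.** With $p=1/4$, the discrepancy in Lemma 1 is too small to detect from $n$ datasets. This gives the third term.

Appendix A has the details. ∎

## 4 Upper Bound with Blind Poisoning and Byzantine Failure

### 4.1 Algorithm Description

Fix a number of iterations $T$ and a failure probability $\rho\in(0,1)$. For a large absolute constant $C_0$, set
$$\gamma:=\frac{C_0T}n\log\frac{2mnd}\rho,\qquad\eta:=\frac{C_0f}n+\gamma\log^2(en),\qquad\Psi:=\Phi\big(\eta,\ \gamma^{1/s}\log(en)\big).$$

The server estimates each gradient coordinate by fitting a model to the scalar datasets that it receives. An *admissible law* is the law of $M$ i.i.d. real points with second moment at most $1$, together with $b$ real points independent of them. We regard the clean distribution as part of its description.

The fit is tested on a finite family $\mathcal F$ of symmetric statistics of $(x_1,\dots,x_m)$. Let $A$ be a large absolute constant, and put
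$$\tau_j:=2^jA\sqrt{m/b},\qquad B:=\Big(\frac bm\eta^{1/r}\Big)^{-1/2},\qquad\Gamma:=\tfrac1{2m^2n}\mathbb Z\cap[-2,1].$$
Let $J$ be the least $j\ge0$ with $\tau_j\ge\eta^{-1/(2s)}$. For every $u\in\Gamma$ and both signs in $z(x)=\pm(x-u)$, the family contains the following statistics.

- **Sum.** $\sum_i[x_i]_{\sqrt{m/b}}$.
- **Tails.** $e_r(Y(x_1)-t,\dots,Y(x_m)-t)$ for $t\in\Gamma$, where $Y=\min\{B,\frac12(z-\tau)_+\}$ and $\tau\in\{0,\tau_J\}$.
- **Layers.** The coefficients of $y^0,\dots,y^s$ in $\prod_i(1-h_j(x_i)+y\,h_j(x_i))$ for $j<J$, where $h_j=\min\{1,(z-\tau_j)_+/\tau_j\}$.
- **Core.** The real and imaginary parts of $\binom mk^{-1}e_k(1-h(x_1),\dots,1-h(x_m))$ for $0\le k\le m$, where $h=\xi^2+\mathrm i\xi$ and $\xi=[x-u]_{\tau_0}/\tau_0$.

All these statistics are bounded, and $|\mathcal F|\le(mn)^C$. We say that $P$ *fits* an empirical law $\hat P$ of datasets if
$$|\hat P(E)-P(E)|\le\eta/2+\sqrt{\gamma P(E)}\tag{2}$$
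for every event $E=\{\phi>x\}$ or $E=\{\phi<x\}$, with $\phi\in\mathcal F$ and $x\in\mathbb R$.

> **Algorithm 1: gradient descent with dataset-level fitting**
>
> The server chooses $\theta_0$ and draws $T$ disjoint groups of $\lfloor n/T\rfloor$ workers uniformly at random. For $t=0,\dots,T-1$:
>
> 1. Each worker of group $t$ sends its $m$ gradients at $\theta_t$.
> 2. For each coordinate $k$, the server does the following.
>    - For each scale $v\in\{8\sigma2^{-j}:0\le j\le\lceil\log_2d\rceil\}$, it rounds the median of all received values to the nearest multiple $c_v$ of $v/2$. It applies $x\mapsto(x-c_v)/v$ to the values.
>    - It picks an admissible law that fits the resulting datasets, and lets $a_v$ be its clean mean ($a_v=0$ if none fits). It lets $I_v$ be the closed interval of center $c_v+va_v$ and radius $C_1v\sqrt\Psi$.
>    - It picks $\hat g_k\in\bigcap_{v'\ge v}I_{v'}$, for the smallest $v$ at which this set is nonempty.
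> 3. The server sets $\theta_{t+1}=\theta_t-\hat g/L$.

The absolute constant $C_1$ comes from Proposition 1 below.

### 4.2 Formal Statement

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds. Suppose that Assumptions 1–4 hold and $\eta\le c_0$, and let $Q_0:=Q(\theta_0)-Q^*$. With probability at least $1-\rho$, Algorithm 1 satisfies*
$$Q(\theta_T)-Q^*\le\Big(1-\frac1K\Big)^TQ_0+C\,\frac{\sigma^2}\mu\,\Psi .$$

Taking $T=\lceil K\log(Q_0/\varepsilon)\rceil$ matches Theorem 1, up to an additive $\varepsilon$ and logarithmic factors, when $K=O(1)$. For $K=1$ a single iteration suffices, so the faulty workers may then be omniscient. Taking $T=\lceil\log n\rceil$ gives the error floor.

**Corollary 1.** *Let $n\to\infty$ with $f/n\to\alpha\le c$ and the other parameters fixed. The smallest error that can be guaranteed with probability $9/10$ is*
$$\Theta\left(\frac{\sigma^2}\mu\Big(\frac bm\,\alpha^{\frac1{b+1}}+\frac{b^2}{m^2}\,\alpha^{\frac1{2b+1}}\Big)\right)+o(1).$$
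*The constants are independent of $b$, $m$, $d$ and $K$.*

## 5 Roadmap to Proving Theorem 2

The main step is to show that all fitting laws have nearly the same clean mean. Fix admissible laws $P,P'$ that fit the same $\hat P$, with clean distributions $\mathcal D,\mathcal D'$. For a function $g$ of one point, write $\Delta g:=|\mathbb E_{\mathcal D}g-\mathbb E_{\mathcal D'}g|$. The lemmas below are proved in Appendix B.

**From events to expectations.** We first convert (2) into bounds on the expectations $P\phi$ and $P'\phi$.

**Lemma 2.** *Every $\phi\in\mathcal F$ satisfies*
$$|P\phi-P'\phi|\le C\sqrt\eta\,(\mathrm{sd}_P\,\phi+\mathrm{sd}_{P'}\phi).\tag{3}$$
*If $|\phi|\le1$, then also*
$$|P\phi-P'\phi|\le C\Big(\eta+\sqrt{\gamma(P|\phi|+P'|\phi|)}\Big).\tag{4}$$

**A first estimate.** The sum statistic recovers the order $b/m$.

**Lemma 3.** $\Delta x\le C\sqrt{b/m}$.

From now on, fix $u\in\Gamma\cap[-1,1]$ within $1/m$ of the mean of $\mathcal D$. Under both clean distributions,
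$$\mathbb E(x-u)^2\le4\qquad\text{and}\qquad|\mathbb E(x-u)|\le C\sqrt{b/m}.\tag{5}$$

**Tails, layers and core.** The poison cannot make a nonnegative function negative. This limits cancellation and yields the exponent $1/r$.

**Lemma 4.** *There is an absolute constant $c_1>0$ such that, if $\eta\le c_1^r$, every tail function $Y$ satisfies*
$$\Delta Y\le C\Big(\frac1B+\frac bm\mathbb E_{\mathcal D}Y\Big).$$

The last term does not vanish with $\eta$. To remove it, we treat the smaller values with statistics of degree $s$.

**Lemma 5.** *For $j<J$, let $\bar h_j:=\mathbb E_{\mathcal D}h_j+\mathbb E_{\mathcal D'}h_j$. Then*
$$\Delta h_j\le C\Big(\frac bm\eta^{1/s}+\sqrt{\frac bm\gamma^{1/s}\,\bar h_j}\Big).$$

**Lemma 6.** $\Delta[x-u]_{\tau_0}\le C\sqrt{b/m}\,(\eta+\sqrt\gamma)^{1/s}$.

**Final step.** We add up the pieces.

**Proposition 1.** $\Delta x\le C_1\sqrt\Psi$ *for an absolute constant $C_1$.*

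*Proof.* If $\eta>c_1^r$, Lemma 3 suffices. Otherwise, the cap at $B$ changes the mean of $\frac12(z-\tau)_+$ by at most $1/B$. Hence Lemma 4 gives
$$\Delta(z-\tau)_+\le C\Big(\frac1B+\frac bm\mathbb E_{\mathcal D}(z-\tau)_+\Big),\qquad\tau\in\{0,\tau_J\}.$$
Taking $\tau=0$ with both signs, we obtain
$$(\Delta x)^2\le C\Big(\frac bm\eta^{1/r}+\frac{b^2}{m^2}\Big).\tag{6}$$

For a second bound, write $x-u$ as $[x-u]_{\tau_0}$ plus the difference, between the two signs, of
$$\sum_{j<J}\tau_jh_j+(z-\tau_J)_+ .$$
Since $\mathbb E(z-\tau_J)_+\le1/\tau_J\le\eta^{1/(2s)}$, the last piece contributes at most $C(1/B+\frac bm\eta^{1/(2s)})$.

For the layers, we have $\sum_{j<J}\tau_j\le2\eta^{-1/(2s)}$. Also $\sum_j\tau_j^2h_j\le\frac43z^2$, so $\sum_j\tau_j^2\bar h_j\le C$. By Lemma 5 and the Cauchy–Schwarz inequality, the layers contribute at most
$$C\Big(\frac bm\eta^{1/(2s)}+\sqrt{\frac bm\gamma^{1/s}J}\Big).$$
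Add Lemma 6, and use $\eta^{2/s}\le\eta^{1/r}$ and $J\le C\log(en)$. This gives
$$(\Delta x)^2\le C\Big(\frac bm\eta^{1/r}+\frac{b^2}{m^2}\eta^{1/s}+\frac bm\gamma^{1/s}\log(en)\Big).\tag{7}$$
The smaller of (6) and (7) is at most $C\Psi$. ∎

Appendix B.3 shows that the true law fits with high probability, and deduces Theorem 2.

## 6 Local Trimming, Informed Poisoning and Heterogeneity

Three changes to the setting each bring back an error that no number of workers can remove.

**Proposition 2.** *For every $n$, each bound below holds on some one-dimensional quadratic instance with probability at least $1/4$.*

1. *Under Assumptions 1–4 with $f\le n/4$, the nested trimmed mean of [7, Algorithm 2] has error at least $c\frac bm\frac{\sigma^2}\mu$.*
2. *Under informed poisoning with $f=0$, every algorithm has error at least $c\frac{b^2}{m^2}\frac{\sigma^2}\mu$.*
3. *Let $f=0$ and let poisoning be blind. Allow worker $i$ to sample from its own distribution, with expected loss $Q^{(i)}$. Let $Q=\frac1n\sum_iQ^{(i)}$, and require $\frac1n\sum_i\|\nabla Q^{(i)}-\nabla Q\|^2\le\zeta^2$. Then every algorithm has error at least*
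$$c\,\frac bm\frac{\sigma^2}\mu\,\min\Big\{1,\frac{m\zeta^2}{b\sigma^2}\Big\}^{\frac1{b+1}} .$$

The proof is in Appendix C. By the third item, heterogeneity acts like an additional fraction $m\zeta^2/(b\sigma^2)$ of faulty workers. For sampled data, the cost of partial poisoning therefore depends on $\zeta$, in contrast with (1).

## 7 Concluding Remarks & Open Problems

We have determined the cost of blind partial poisoning for independently sampled, homogeneous data. Its error floor is governed by the fraction of fully corrupted workers, and it disappears with them. Reaching this floor requires more than the local trimming of [7].

We have no upper bound that matches the third item of Proposition 2, and the exact dependence on a small $\zeta$ is open. It also remains to find the optimal dependence on $K$ at finite $n$, and an estimator with low computation and communication costs.

# Appendix

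## A Proof of Theorem 1

### A.1 Proof of Lemma 1

**The approximant.** Let $c_j=\binom bj(2b-j)!/(2b)!$. Integrating by parts $s$ times gives Hermite's formula: for smooth $F$,
$$\sum_{j=0}^bc_j\big[(-\delta)^jF^{(j)}(q)-\delta^jF^{(j)}(p)\big]=\frac{(-1)^b}{(2b)!}\int_p^q(t-p)^b(q-t)^bF^{(s)}(t)\,dt.\tag{8}$$
Apply it to $F(t)=(1+tx)^m$ with $x=y-1$. As a polynomial in $y$, this is the generating function of $\mathrm{Bin}(m,t)$. Define
$$R(w):=\sum_{j=0}^bc_j\frac{m!}{(m-j)!}w^{b-j}=\prod_{i=1}^b(w-w_i).$$
The left side of (8) equals $(1+qx)^MH-(1+px)^MG$, where
$$G=\prod_i\big(1+(p-\delta w_i)x\big),\qquad H=\prod_i\big(1+(q+\delta w_i)x\big).$$
Both equal $1$ at $y=1$. We show that their coefficients in $y$ are nonnegative.

**The zeros.** The coefficients of $R=\sum_kR_kw^k$ satisfy $(b-k+1)(b+k)R_{k-1}=k(M+k)R_k$. Equivalently,
$$(w^2+w)R''+(2w+M+1)R'=b(b+1)R .$$
Let $w$ be a zero of largest modulus. We claim that $|w|\le m/r$, and may assume $|w|>1$. Then $w$ is a regular point of the equation, so it is a simple zero, and
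$$-2-\frac{M-1}{w+1}=\frac{wR''(w)}{R'(w)}=2\sum_{w_i\ne w}\frac w{w-w_i}.$$
Each summand has real part at least $1/2$, because $|w_i|\le|w|$. Hence $(M-1)/|w+1|\ge b+1$, which gives $|w|\le m/r$.

It follows that $\delta|w_i|\le p/2$. As $q\le5p/4<1/2$, every number $a=p-\delta w_i$ or $a=q+\delta w_i$ lies in the disk $|a-\frac12|\le\frac12$. A real $a$ contributes the factor $1-a+ay$. A conjugate pair contributes
$$|1-a|^2+2(\Re a-|a|^2)\,y+|a|^2y^2 .$$
All these coefficients are nonnegative, so $G$ and $H$ are probability generating functions.

**The distances.** By (8), $P'-P$ is an integral of $\partial_t^s\mathrm{Bin}(m,t)$ against a kernel of total mass $\frac{b!^2}{(2b)!}\frac{\delta^s}{s!}\le\frac{\delta^s}{s!}$. Since $\|\partial_t^s\mathrm{Bin}(m,t)\|_1\le(2m)^s$, the first claim follows.

Now let $p=1/4$. The numbers $a$ that occur in $G$ satisfy $|a-\frac14|\le\frac18$. So the linear factors have coefficients at least $1/8$, and the quadratic factors at least $1/64$. Every coefficient of $G$ is therefore at least $8^{-b}$, and $P\ge8^{-b}\mathrm{Bin}(m,p)$ pointwise. For $t\in[p,q]$, we get
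$$\mathrm{Bin}(m,t)\le(q/p)^m\mathrm{Bin}(m,p)\le C^bP .$$
Products of distinct centered Bernoulli variables are orthogonal, so
$$\sum_k\frac{(\partial_t^s\mathrm{Bin}(m,t)(k))^2}{\mathrm{Bin}(m,t)(k)}=s!^2\binom ms\big(t(1-t)\big)^{-s}\le s!\,(6m)^s .$$
Minkowski's inequality gives $\chi^2(P'\|P)\le C^b\delta^{2s}(6m)^s/s!\le(Cm\delta^2/b)^s$. ∎

### A.2 Final step to prove Theorem 1

Let $\alpha=(f+1)/n$ and $0\le p<q\le1/2$. Take $\ell(\theta,x)=\frac\mu2(\theta-x)^2$, with data equal to $0$ or to the spike $x^\star=\sigma/(\mu\sqrt q)$. Consider two instances, with clean spike probabilities $p$ and $q$. Both satisfy Assumptions 1–3. An output on the wrong side of the midpoint of their minimizers has error at least
$$\frac{\sigma^2(q-p)^2}{8\mu q}.\tag{9}$$

Let $P,P'$ be the laws of a non-faulty worker's spike count, with poison drawn independently across workers. Either of the following conditions forces error (9), with probability at least $1/4$, on one of the instances.

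**(a)** $\kappa:=\mathrm{TV}(P,P')\le\alpha/4$. We use the standard contamination argument [6]. There are distributions $N,N'$ with $P+\kappa N=P'+\kappa N'$. Mark each worker independently with probability $\kappa/(1+\kappa)$, and give marked workers a count drawn from $N$ or $N'$, according to the instance. The data then have the same law in both instances, so the output is on the wrong side with probability at least $1/2$ in one of them. More than $f$ workers are marked with probability at most $n\kappa/(f+1)\le1/4$. In that event the adversary marks none instead.

**(b)** $\chi^2(P'\|P)\le1/(8n)$. With no faulty workers, the laws of the $n$ datasets are at total variation distance at most $\frac12\sqrt{e^{1/8}-1}<1/4$.

**First case.** Let $p=0$ and $q=\frac r{4em}\alpha^{1/r}$. In the $q$-instance, the poison consists of zeros. In the $p$-instance, it contains $\min\{Z,b\}$ spikes, where $Z\sim\mathrm{Bin}(M,q)$. Then $\kappa\le\binom Mrq^r\le\alpha/4$, and $(q-p)^2/q\ge c\frac bm\alpha^{1/r}$.

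**Second case.** Apply Lemma 1 with $p=\alpha^{1/s}/(4e)$ and $\delta=rp/(2m)$. Then $\kappa\le(ep)^s\le\alpha/4$, and $\delta^2/q\ge c\frac{b^2}{m^2}\alpha^{1/s}$.

**Third case.** Apply Lemma 1 with $p=1/4$ and $\delta^2=c\min\{\frac{b^2}{m^2},\frac bmn^{-1/s}\}$. For small $c$, condition (b) holds.

The largest of the three terms of $\Phi$ is at least $\Phi/3$, which proves the theorem. ∎

## B Deferred Proofs for Theorem 2

### B.1 Preliminary Lemmas

**Lemma 7.** *Let $y_0,\dots,y_N\in\mathbb C$ satisfy $|y_i|\le2$ and $|y_i-y_j|\ge|i-j|/(3N)$. Every coefficient of a polynomial $R$ of degree at most $N$ has modulus at most $49^N\max_i|R(y_i)|$.*

*Proof.* The coefficients of the $i$-th Lagrange basis polynomial have total modulus at most $3^N(3N)^N/(i!(N-i)!)$. The sum over $i$ is $(18N)^N/N!\le49^N$. ∎

**Lemma 8.** *Let $\delta>0$, $\kappa=M\delta/(4r)$ and $t\le\kappa/4$. Then $e_j(\delta^{(M)},(-t)^{(k)})\ge\kappa^j$ for all $k\le b$ and $j\le r$.*

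*Proof.* For $t<0$ the left side is at least its value at $t=0$, so let $t\ge0$. The left side is the coefficient $a_j$ of $y^j$ in $(1+\delta y)^M(1-ty)^k$. Taking the logarithmic derivative of this product gives
$$(j+1)a_{j+1}=\big[(M-j)\delta-(k-j)t\big]a_j-(M+k-j+1)\,\delta t\,a_{j-1},$$
with $a_{-1}=0$ and $a_0=1$. Let $j\le b$, recall that $b\le M/3$, and suppose $0\le\kappa a_{j-1}\le a_j$. The right side is at least $(\frac23-\frac1{16}-\frac13)M\delta a_j\ge\frac14M\delta a_j$. Hence $a_{j+1}\ge\kappa a_j$, and the claim follows by induction. ∎

The next lemma shows that no poison matches more than $2b$ moments.

**Lemma 9.** *Let $p\ne q$ be complex numbers, and put $\lambda=\frac mb|q-p|$ and $\omega=\frac mb\max\{|p|,|q|\}$. Let $G,H$ be polynomials of degree at most $b$, and let $E=(1+py)^MG-(1+qy)^MH$. With subscripts denoting coefficients,*
$$\sum_j(|G_j|+|H_j|)\,\omega^{-j}\le C^b\Big(\frac\omega\lambda\Big)^s\max_{k\le s}\omega^{-k}|E_k| .$$

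*Proof.* By symmetry it suffices to treat $G$. For a polynomial $\pi$ of degree at most $s$, define $\langle\pi,U\rangle=\sum_{k\le s}\pi_kU_k/\binom mk$. Then $\langle\pi,(1+ty)^m\rangle=\pi(t)$. Differentiating in $t$ gives
$$\binom mj\big\langle\pi,\ y^j(1+ty)^{m-j}\big\rangle=\frac{\pi^{(j)}(t)}{j!}.$$

Expand $G=\sum_{j\le b}u_jy^j(1+py)^{b-j}$, and expand $H$ in the same way with $q$ in place of $p$. Fix $j\le b$, put $\delta=q-p$, and take
$$\pi(t)=\delta^{j-s}(t-p)^j\sum_{i=0}^{b-j}\binom{s-j}i(t-p)^i(q-t)^{s-j-i}.$$
This polynomial has a zero of order at least $b+1$ at $q$. By the binomial theorem, it equals $(t-p)^j+O((t-p)^{b+1})$ near $p$. Therefore $u_j=\binom mj\langle\pi,E\rangle$.

Let $R=b\omega/m$. On the circle $|t|=R$ we have $|\pi(t)|\le4^s|\delta|^j(\omega/\lambda)^s$. Cauchy's estimate bounds $|\pi_k|$ by $R^{-k}$ times this quantity. Moreover,
$$\binom mkR^k\ge3^{-s}\omega^k\quad(k\le s),\qquad\binom mj|\delta|^j\le e^{2b}\omega^j .$$
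So $|u_j|\omega^{-j}\le C^b(\omega/\lambda)^s\max_{k\le s}\omega^{-k}|E_k|$. Finally, $\sum_j|G_j|\omega^{-j}\le2^b\sum_j|u_j|\omega^{-j}$, because $|p|\le\omega$. ∎

### B.2 Proofs of the lemmas in Section 5

**Proof of Lemma 2.** By (2), every tested event satisfies
$$|P(E)-P'(E)|\le\eta+\sqrt{\gamma P(E)}+\sqrt{\gamma P'(E)} .$$
Integrating over the level $x$ and applying Jensen's inequality gives (4).

For (3), shift $\phi$ so that $P\phi=0$, and let $V=\max\{P\phi^2,P'\phi^2\}$. For $x>0$, the event $\{\phi>x\}$ has probability at most $\min\{1,V/x^2\}$ under both laws. Use the displayed inequality for $x\le\sqrt{V/\eta}$, and this tail bound for larger $x$. The positive parts of $\phi$ then have expectations that differ by at most
$$2\sqrt{\eta V}+2\sqrt{\gamma V}\log(e/\eta)\le4\sqrt{\eta V},$$
since $\eta\ge\gamma\log^2(en)$ and $\eta\ge1/n$. The same holds for the negative parts. Now $\sqrt V\le\mathrm{sd}_P\phi+\mathrm{sd}_{P'}\phi+|P'\phi|$, and the last term can be absorbed when $\eta\le1/256$. ∎

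**Proof of Lemma 3.** Let $\tau=\sqrt{m/b}$ and $\phi=\sum_i[x_i]_\tau$. Under either law, $\mathrm{sd}\,\phi\le\sqrt M+b\tau$. The mean of $\phi$ is within $b\tau+M/\tau$ of $M$ times the clean mean. Apply (3) and divide by $M$. ∎

**Proof of Lemma 4.** By (5), $\mathbb EY^2\le1$ under both clean distributions. Exchanging the laws if necessary, let $p<q\le1$ be the means of $Y$ under $\mathcal D$ and $\mathcal D'$. Put $\delta=q-p$, $a=m\delta/b$ and $B'=\max\{a,B\}$. For a large absolute constant $A'$, set $c_1=1/A'$, and suppose for contradiction that $\delta\ge A'(1/B+bp/m)$. Since $\eta=(m/(bB^2))^r\le A'^{-r}$, we have
$$p\le a/A',\qquad aB'\ge m/b,\qquad\eta\,(B'/a)^r\le A'^{-r}.\tag{10}$$

Let $\phi_t=e_r(Y(x_1)-t,\dots,Y(x_m)-t)$. Fix one of the two laws, with clean mean $\nu\in\{p,q\}$. Fix $t\in[p-2\delta,p]$ with $\nu-t\ge\delta$. Then $\nu-t\le3\delta$ and $|t|\le a$. Condition on the values $y_1,\dots,y_b\in[0,B]$ of $Y$ at the poisoned points, and put $W=\prod_i(1+y_i/a)\ge1$.

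*Lower bound on the mean.* By multilinearity and Lemma 8,
$$\mathbb E[\phi_t\mid y]=\sum_{I\subseteq[b]}\Big(\prod_{i\in I}y_i\Big)\,e_{r-|I|}\big((\nu-t)^{(M)},(-t)^{(b-|I|)}\big)\ge(a/12)^rW .$$

*Upper bounds.* For $M'\le M$ and $a'\ge a$,
$$\big|e_k\big((\nu-t)^{(M')},y_1-t,\dots,y_b-t\big)\big|\le a'^k\Big(1+\frac{3\delta}{a'}\Big)^M\prod_i\Big(2+\frac{y_i}{a'}\Big).$$
Taking $a'=a$ bounds this by $C^ba^kW$, and taking $a'=B'$ bounds it by $C^bB'^k$. In particular, $\mathbb E[\phi_t\mid y]\le C^ba^rW$.

Next, expand $\phi_t$ in products of the centered clean values $Y(x_i)-\nu$. These products are orthogonal, and their coefficients have the form just bounded. Multiplying the two bounds gives
$$\mathbb E[\phi_t^2\mid y]\le C^bW\sum_{i\le r}\binom Mi(aB')^{r-i}\le C^bW(aB')^r,$$
where the last step uses (10).

*Comparison.* Let $S,S'\ge1$ be the expectations of $W$ under $P,P'$. Let $g(t)=P\phi_t$ and $\tilde g(t)=P'\phi_t$, which are polynomials of degree at most $r$. Cut $[p-2\delta,p-\delta]$ into $2r+1$ equal intervals. Since $\delta\ge1/B\ge1/\sqrt{mn}$, each contains a point of $\Gamma$. Choose such points $t_0,\dots,t_r$ in alternate intervals. By (3) and (10),
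$$|g(t_i)-\tilde g(t_i)|\le C^bA'^{-r/2}a^r(S+S').$$
We also have $g(t_0)\ge(a/12)^rS$ and $\tilde g(t_0)\le C^ba^rS'$. For large $A'$, it follows that $S\le C^bS'$. Lemma 7, in the variable $(p-t)/\delta$, now gives
$$|g(p)-\tilde g(p)|\le C^bA'^{-r/2}a^rS'.$$

Every product in $\phi_p$ contains a clean factor, which is centered under $P$. Hence $g(p)=0$. But $\tilde g(p)\ge(a/12)^rS'$, a contradiction for large $A'$. Thus $\delta<A'(1/B+bp/m)$, where $p$ is the smaller of the two means. ∎

**Proof of Lemma 5.** Let $p\ne q$ be the two clean means of $h_j$. Both are at most $4/\tau_0^2\le b/(2m)$. Put $\tilde p=p/(1-p)$ and $\tilde q=q/(1-q)$. The polynomial $\prod_i(1-h_j(x_i)+yh_j(x_i))$ has coefficients in $[0,1]$. Its expectations under the two laws are
$$U=(1+\tilde py)^MG,\qquad V=(1+\tilde qy)^MH .$$
Here $G,H$ have degree at most $b$ and nonnegative coefficients, and $G(1)=(1-p)^M\ge e^{-b}$.

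Define $\lambda$ and $\omega$ as in Lemma 9 for $\tilde p,\tilde q$. Then $\omega\le1$, so $S:=G(1/\omega)+H(1/\omega)\ge e^{-b}$. Nonnegativity of the coefficients gives
$$U_k+V_k\le\omega^k\big(U(1/\omega)+V(1/\omega)\big)\le e^b\omega^kS .$$
By (4), for $k\le s$,
$$\omega^{-k}|U_k-V_k|\le C^b\big(\eta\,\omega^{-s}+\sqrt{\gamma S\omega^{-s}}\big).$$
Lemma 9 yields $\lambda^sS\le C^b(\eta+\sqrt{\gamma S\omega^s})$. Hence $\lambda\le C(\eta^{1/s}+\sqrt\omega\,\gamma^{1/(2s)})$. The claim follows from $|q-p|\le b\lambda/m$ and $\omega\le2m\bar h_j/b$. ∎

**Proof of Lemma 6.** Let $p,q\in\mathbb C$ be the two clean means of $h=\xi^2+\mathrm i\xi$. By (5), $|p|,|q|\le Cb/(Am)$. Put $\delta=q-p$, which we may assume nonzero, and $\lambda=m|\delta|/b\le C/A$. We take $A$ large enough that $|p|\le b/m$ and $\lambda\le1$. Let $\epsilon=\eta+\sqrt\gamma$.

Since $|1-h|^2=1-\xi^2+\xi^4\le1$, the core statistics are bounded by $1$. For $w\in[0,1]$,
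$$\prod_i(1-wh(x_i))=\sum_kw^k(1-w)^{m-k}\,e_k\big(1-h(x_1),\dots,1-h(x_m)\big).$$
This is a convex combination of the complex core statistics. By (4), its expectations under $P$ and $P'$ differ by at most $C\epsilon$.

Let $E(y)$ be the difference of the expectations of $\prod_i(1+y(h(x_i)-p))$ under $P$ and $P'$. Then
$$E=G-(1+\delta y)^MH,$$
where $G,H$ have degree at most $b$, $G_0=1$, and $\sum_k|H_k|2^k\le5^b$. At $y=-w/(1-pw)$ we have $1+y(h-p)=(1-wh)/(1-pw)$. Therefore
$$|E(y)|\le C\epsilon\,|1-pw|^{-m}\le C^b\epsilon .$$

Let $N=b+2s$. The points $y$ that correspond to $w=0,\frac1N,\dots,1$ satisfy the hypotheses of Lemma 7. For $|y|\le2$, the terms of $E$ of degree greater than $N$ contribute at most
$$5^b\sum_{j>2s}\binom Mj(2|\delta|)^j\le C^b\lambda^{2s}.$$
Applying Lemma 7 to the remaining terms gives $|E_k|\le C^b(\epsilon+\lambda^{2s})$ for $k\le s$. Lemma 9, for the pair $(0,\delta)$, then gives
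$$\lambda^s\le C^b(\epsilon+\lambda^{2s}).$$
This $C$ does not depend on $A$. For large $A$ the last term can be absorbed, so $\lambda\le C\epsilon^{1/s}$. Finally, $\Delta[x-u]_{\tau_0}=\tau_0|\Im\delta|\le A\sqrt{b/m}\,\lambda$. ∎

### B.3 Final step to prove Theorem 2

Condition on the faulty set and on the poison. Each group has $n'\ge n/(2T)$ workers, so $\gamma n'\ge\frac{C_0}2\log(2mnd/\rho)$. Chernoff's bound also holds for sampling without replacement [8]. Hence, with probability at least $1-\rho/2$, every group has a faulty fraction at most $2f/n+\gamma$. Condition on such groups.

Fix an iteration $t$ and condition on the past. Then $\theta_t$ is fixed, and the clean points of group $t$ are still i.i.d. from $\mathcal D$. Let $g_k$ and $\sigma_k^2$ be the mean and variance of coordinate $k$ of a clean gradient, so that $\sum_k\sigma_k^2\le\sigma^2$. We use two concentration statements. For large $C_0$, a union bound makes both hold, for all iterations and coordinates, with probability at least $1-\rho/2$.

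**The median is accurate.** By the inequalities of Chebyshev and Hoeffding, at most $1/8$ of the clean values are farther than $4\sigma_k$ from $g_k$. At most a fraction $1/4+\eta$ of all values are not clean. So the median is within $4\sigma_k$ of $g_k$.

For every scale $v\ge8\sigma_k$, it follows that $|c_v-g_k|\le3v/4$. Thus $c_v$ is one of at most four values determined by the past. For each of these values, the normalized clean points have second moment at most $\frac9{16}+\frac1{64}\le1$.

**The true law fits.** Fix such a scale and center. Let $P$ be the average of the laws of the group's normalized non-faulty datasets. It is admissible, because averaging only changes the law of the poison.

Fix $\phi\in\mathcal F$. Using quantiles, choose $O(n)$ events such that every tested event for $\phi$ lies between two of them whose $P$-probabilities differ by at most $1/n$. Apply Bernstein's inequality to these events. The frequency of every tested event $E$ among the non-faulty workers is then within $\gamma+\sqrt{\gamma P(E)}$ of $P(E)$. Faulty workers change this frequency by at most $2f/n+\gamma$. Hence (2) holds.

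**Conclusion.** By Proposition 1, $g_k\in I_v$ for every scale $v\ge8\sigma_k$. The smallest such scale $v_k$ satisfies $v_k\le16\sigma_k+8\sigma/d$. The selection rule puts $\hat g_k$ in $I_{v_k}$, so
$$\|\hat g-\nabla Q(\theta_t)\|^2\le4C_1^2\Psi\sum_kv_k^2\le C\sigma^2\Psi .$$
Assumptions 1 and 2 now give
$$Q(\theta_{t+1})-Q^*\le\Big(1-\frac1K\Big)\big(Q(\theta_t)-Q^*\big)+\frac{C\sigma^2\Psi}{2L}.$$
Unrolling this recursion proves the theorem. ∎

## C Proof of Proposition 2

We use the loss and the spike $x^\star=\sigma/(\mu\sqrt q)$ of Appendix A.2.

**Item 1.** Let the spike probability be $q=b/(64m)$, and let all poisoned points be zero. From its first iteration on, the algorithm sits at the nested trimmed mean of the data. A worker with $Z$ spikes has local trimmed mean at most $x^\star(Z-b)_+/(m-2b)$. Moreover,
$$\mathbb E(Z-b)_+\le\frac{\mathbb E\,Z(Z-1)}{b+1}\le\frac{mq}{64}.$$
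The server's trimmed mean of nonnegative numbers is at most twice their average. So the output has expectation at most $x^\star q/16$, and it is at most $x^\star q/2$ with probability at least $7/8$. The minimizer is $x^\star q$, so the error is then at least $\sigma^2q/(8\mu)$.

**Item 2.** Let $Z_t\sim\mathrm{Bin}(M,t)$ and $\delta=1/(8M)$. For $1/4\le t\le1/2-\delta$ and $0\le k\le M$,
$$\Pr(Z_{t+\delta}>k)-\Pr(Z_t>k)=\int_t^{t+\delta}\frac{M-k}{1-w}\Pr(Z_w=k)\,dw\le2M\delta(1+4\delta)^M\Pr(Z_t=k).$$
The last factor in front of $\Pr(Z_t=k)$ is at most $e^{1/2}/4<1$. Hence $Z_{t+\delta}$ is stochastically dominated by $Z_t+1$.

Take $p=1/4$ and $q=p+b\delta$. By iteration, the quantile coupling satisfies $Z_p\le Z_q\le Z_p+b$. In the $p$-instance, the adversary reads $Z_p$, samples $Z_q$ from the coupling, and adds $Z_q-Z_p$ spikes. In the $q$-instance, it adds only zeros. The datasets have the same law in both instances, and (9) gives the claim.

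**Item 3.** Let $\omega=\min\{1,m\zeta^2/(b\sigma^2)\}$ and $q=\frac b{8em}\omega^{1/r}$. In the homogeneous instance, all $m$ points of every worker, including the poison, are spikes independently with probability $q$.

Generate each dataset from $m$ independent uniform variables on $[0,1]$, with a spike whenever the variable is at most $q$. Now regard the points with the $b$ smallest variables as the poison. Let $V_i$ be the $b$-th smallest variable of worker $i$. Given these $b$ variables, the remaining $M$ points are spikes independently with probability
$$p_i=\frac{(q-V_i)_+}{1-V_i}\le q .$$
The same data therefore arise from a random heterogeneous instance with blind poisoning, in which worker $i$ has spike probability $p_i$.

With $Z\sim\mathrm{Bin}(m,q)$, we have
$$\mathbb Ep_i=\frac{\mathbb E(Z-b)_+}M\le\frac1M\binom mrq^r=\frac qr\binom mbq^b\le\frac q{16}\,\omega^{b/r}.$$
With probability at least $3/4$, the average $\bar p$ of the $p_i$ is thus at most $\frac q4\omega^{b/r}$. The heterogeneous instance is then valid, because
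$$\frac1n\sum_i(\mu x^\star)^2(p_i-\bar p)^2\le\sigma^2\bar p\le\frac bm\sigma^2\omega\le\zeta^2 .$$
Its minimizer is at most $x^\star q/4$, while the homogeneous minimizer is $x^\star q$.

If $\hat\theta\le\frac58x^\star q$ with probability at least $1/4$, the algorithm has error at least $c\sigma^2q/\mu$ on the homogeneous instance with that probability. Otherwise, with probability at least $1/2$, the heterogeneous instance is valid and the algorithm has such an error on it. By averaging, the same holds for some fixed valid instance. ∎
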